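\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Gap}{\mathrm{Gap}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Hamiltonian descent for polyhedral objectives\\
and the worst-case exponent of fictitious play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hamiltonian descent flow for a convex objective $h(Ay)+g(y)$ converges
linearly, but its explicit discretization injects energy that slows it down. We
determine the worst-case size of this effect when $h$ and $g^*$ are maxima of
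finitely many affine functions. The exponent depends on one affine invariant,
the number $r$ of degrees of freedom of the problem. With constant step size
$\epsilon$ the duality gap decreases linearly up to an error
$O(\epsilon^{1/(r+1)})$, and with step sizes $1/(k+1)$ it is $O(k^{-1/(r+1)})$.
The constants depend on the problem. For every $r\ge1$ one fixed problem attains
both exponents when subgradients are chosen adversarially. As a special case,
simultaneous fictitious play in any $m\times n$ zero-sum game has duality gap
$O(k^{-1/\min(m,n)})$ after $k$ rounds, with a game-dependent constant and under
any tie-breaking. This improves Shapiro's 1958 exponent $1/(m+n-2)$ and matches
the lower bound of Daskalakis and Pan, so it settles the worst-case exponent of
fictitious play with arbitrary tie-breaking. The upper bound also holds for
follow-the-regularized-leader with bounded regularizers and fixed step sizes.
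\end{abstract}

\section{Introduction and prior work}
The coordinates of a mechanical system come in pairs, a position and a momentum
for each degree of freedom. The equations of motion conserve the energy. When the
energy is convex, an explicit Euler step can only increase it. In this paper we
show that for a polyhedral energy the worst-case rate of increase is set by the
number of pairs.

The question arises from the Hamiltonian descent method of O'Donoghue and
Maddison \cite{om19}. They treat the duality gap of a composite problem as an
energy and obtain an affine invariant flow that reduces it like $e^{-t}$. Their
analysis of the explicit discretization needs a Lipschitz gradient, and they
suggest that assumptions sharing the invariance of the flow should give tighter
results. We study polyhedral problems. This class is affine invariant and has no
smoothness to rely on.

With step sizes $1/(k+1)$, the discretization applied to a matrix game is Brown's
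fictitious play \cite{brown51}; see \cite{gjl17} for the same identification in
the language of Frank--Wolfe methods. Robinson \cite{robinson51} proved that
fictitious play converges in zero-sum games, and Shapiro \cite{shapiro58}
extracted from her proof the rate $O(k^{-1/(m+n-2)})$ for $m\times n$ games. To
our knowledge this exponent has not been improved for general games. Karlin
\cite{karlin59} conjectured the rate $O(k^{-1/2})$. Daskalakis and Pan
\cite{dp14} disproved this: for the $n\times n$ identity matrix and adversarial
tie-breaking the gap can be of order $k^{-1/n}$. Wang \cite{wang25} gave a game
with rate $k^{-1/3}$ and no ties after the first round, and Abernethy, Lazarsfeld
and Wibisono \cite{alw26} recently constructed games with arbitrarily slow
polynomial rates. Karlin's rate is known for special classes, such as diagonal
games with lexicographic tie-breaking \cite{alw21} and symmetric play in
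generalized rock-paper-scissors \cite{lpsw25}. For square games, then, the
worst-case exponent was known to lie between $1/(2n-2)$ and $1/n$. We prove that
it is $1/n$. As in the formulation of \cite{dp14}, ties may be broken arbitrarily
and the constant may depend on the game.

Continuous-time fictitious play converges at rate $1/t$ \cite{harris98}, which is
the rate $e^{-t}$ after a change of time. Its Hamiltonian structure is studied in
\cite{ovs11}, and the monotonicity of the discrete energy is used in
\cite{bp19,alw21,lpsw25}. From Robinson we take the idea of cutting time into
blocks that use fewer actions. Her induction worsens the exponent for every
action that it removes. Ours worsens it only when a whole degree of freedom is
removed. The reason is an alternative for skew-symmetric matrices
(Lemma~\ref{l-alt}): a subsystem has either enough conserved quantities to
control its energy, or a linear function that measures time. Our lower bound
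follows the plan of \cite{dp14}, nesting a slow trajectory inside a larger one,
but uses a different problem so that the steps need not be equal.

\subsection{Degrees of freedom}
Let $K\in\reals^{N\times N}$ be skew-symmetric. For $I\subseteq[N]$ write $K_I$
for the principal submatrix, and identify $\reals^I$ with the vectors supported
on $I$. The form $(u,v)\mapsto u^TKv$ on $\{u\in\reals^I:\ones^Tu=0\}$ is skew,
so its rank is even. We denote this rank by $2r(I)$ and call $r(I)$ the number of
\emph{degrees of freedom} of $I$. Clearly $r(\emptyset)=0$, and $r(J)\le r(I)$
when $J\subseteq I$.

For a payoff matrix $M\in\reals^{m\times n}$, let $r(M)$ be the rank of the form
$\xi^TM\zeta$ on vectors with $\ones^T\xi=\ones^T\zeta=0$. Then
\[
r(M)\le\min(m-1,\ n-1,\ \operatorname{rank}M).
\]

\section{Energy growth}
We first study a recursion that contains all the methods in this paper. Let
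$\Delta$ be the probability simplex in $\reals^N$.

\begin{assumption}\label{a-rec}
The matrix $K$ is skew-symmetric, $R:\Delta\to[0,B]$, and $U^0\in\reals^N$ is
arbitrary. The iterates satisfy
\[
w^k\in\argmax_{w\in\Delta}\big(w^TU^k-R(w)\big),\qquad U^{k+1}=U^k+\alpha_kKw^k,
\]
with $\alpha_k\in(0,1]$. Either $B=0$, or $\alpha_k=1$ for all $k$.
\end{assumption}

The \emph{energy} $E_k$ is the value of the maximum above, and the elapsed
\emph{time} is $t_k=\sum_{j<k}\alpha_j$. The case $B>0$ is needed only in
Section~\ref{s-ftrl}.

\begin{theorem}\label{t-energy}
Under Assumption~\ref{a-rec}, with $r=r([N])$,
\[
0\le E_k-E_0\le C(1+t_k)^{r/(r+1)},
\]
where $C$ depends only on $K$ and $B$.
\end{theorem}

The rest of this section contains the proof. After scaling $K$, $U^k$ and $R$ by
a common factor, we may assume $|K_{ij}|\le1$.

\subsection{Blocks and deficits}
Testing the maximum at step $k+1$ with $w^k$, and the maximum at step $k$ with
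$w^{k+1}$, gives
\begin{equation}\label{e-step}
0\le E_{k+1}-E_k\le\alpha_k(w^{k+1})^TKw^k\le\alpha_k,
\end{equation}
where we used $(w^k)^TKw^k=0$. Let $V_k=\max_iU_i^k$, and call
$D_i^k=V_k-U_i^k\ge0$ the \emph{deficit} of action $i$. Since $0\le R\le B$ and
$|K_{ij}|\le1$,
\begin{equation}\label{e-def}
V_k-B\le E_k\le V_k,\qquad (w^k)^TD^k\le B,\qquad |D_i^k-D_i^j|\le2|t_k-t_j|.
\end{equation}

A \emph{block} is a set of consecutive indices $W=\{a,\dots,b\}$. Its
\emph{duration} is $t_b-t_a$ and its \emph{gain} is $E_b-E_a$. Its \emph{leak}
outside $I$ is $\sum_{k\in W}\lambda_k$, where $\lambda_k=\sum_{i\notin I}w_i^k$.

\begin{lemma}\label{l-label}
Let $\ell\ge1$. Suppose a block starts at index $a$, has duration at most $\ell$,
and has leak at most $\Lambda$ outside $I$. Define its \emph{label} by
$J=\{i\in I:D_i^a\le3\ell\}$. Then its leak outside $J$ is at most $\Lambda+2B$,
and all deficits in $J$ are at most $5\ell$ throughout the block.
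\end{lemma}
\begin{proof}
By (\ref{e-def}), deficits in $J$ stay at most $5\ell$ and deficits in
$I\setminus J$ stay above $\ell$. So each $w^k$ puts mass at most $B/\ell$ on
$I\setminus J$. If $B>0$ the block has at most $\ell+1\le2\ell$ indices.
\end{proof}

\subsection{Conserved quantities and clocks}
\begin{lemma}\label{l-alt}
For every nonempty $I$, one of the following holds.
\begin{itemize}
\item[(a)] For every nonempty $J\subseteq I$ with $r(J)=r(I)$, there is a vector
$\mu_J$ supported on $J$ with $\ones^T\mu_J=1$ and $\mu_J^TK_I=0$.
\item[(b)] There is $\nu\in\reals^I$ with $\ones^T\nu=0$ and $\nu^TK_I=\ones^T$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\ones$ is orthogonal to $\ker K_I$, then $\nu^TK_I=\ones^T$ for some $\nu$,
and $\ones^T\nu=\nu^TK_I\nu=0$. This is (b).

Otherwise $\reals^I$ is the direct sum of $\{u:\ones^Tu=0\}$ and a line in
$\ker K_I$, so $K_I$ has rank $2r(I)$. Suppose $r(J)=r(I)$. The image of
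$\{u\in\reals^J:\ones^Tu=0\}$ under $K_I$ has dimension at least $2r(J)$, so it
is the whole range of $K_I$. Pick $j\in J$ and such a $u$ with $K_Iu=K_Ie_j$,
and take $\mu_J=e_j-u$.
\end{proof}

Suppose only actions in $I$ are played. In case (a) the quantity $\mu_J^TU^k$ is
conserved, so the energy has nearly the same value whenever all actions in $J$
are nearly tied for the lead. This does not require $\mu_J\ge0$, and play may
leave $J$ between these moments. In case (b) the quantity $\nu^TU^k$ increases at
unit speed, and so acts as a clock.

\subsection{The induction}
Theorem~\ref{t-energy} is the case $I=[N]$, $\Lambda=0$ of the next statement.

\begin{lemma}\label{l-main}
For every $I\subseteq[N]$ and $\Lambda\ge0$ there is $C=C(K,B,I,\Lambda)$ with
the following property. If $T\ge1$, then every block with duration at most $T$
and leak at most $\Lambda$ outside $I$ has gain at most $CT^{r/(r+1)}$, where
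$r=r(I)$.
\end{lemma}
\begin{proof}
We use induction on $|I|$, for all $\Lambda$ at once. Let $W=\{a,\dots,b\}$ be
the block. Implied constants depend only on $K,B,I,\Lambda$.

\emph{No degrees of freedom.} Suppose $r=0$. Fix $o\in I$ and set $c_i=K_{io}$
for all $i\in[N]$; if $I$ is empty set $c=0$. For $i,j\in I$ the identity
$(e_i-e_o)^TK(e_j-e_o)=0$ says that $K_{ij}=c_i-c_j$. For all other pairs,
$|K_{ij}-c_i+c_j|\le3$. By (\ref{e-step}) the number $(w^{k+1})^TKw^k$ is
nonnegative, so
\[
E_{k+1}-E_k\le(w^{k+1})^TKw^k\le c^Tw^{k+1}-c^Tw^k+3(\lambda_k+\lambda_{k+1}).
\]
Summing shows that the gain is at most $2+6\Lambda$. From now on let $r\ge1$, and
apply Lemma~\ref{l-alt}.

\emph{Case (a).} Set $\ell=T^{r/(r+1)}$. Partition $W$ according to the value of
$\lfloor(t_k-t_a)/\ell\rfloor$ into at most $2T/\ell$ sub-blocks, and label them
as in Lemma~\ref{l-label}. The gain of $W$ is the sum of their gains, plus at
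most $1$ for each step that joins two of them.

If a sub-block has label $J$ with $r(J)<r$, then $J\ne I$. By induction, with
leak $\Lambda+2B$, its gain is $O(\ell^{(r-1)/r})$. These sub-blocks and all the
joining steps therefore contribute
\[
O\big((T/\ell)\,\ell^{(r-1)/r}\big)=O(T\ell^{-1/r})=O(\ell).
\]

Now fix a label $J$ with $r(J)=r$. Let $j$ be the first and $k$ the last index
that lies in a sub-block labeled $J$. Since $\mu_J^TK_I=0$, the quantity
$\mu_J^TU$ changes by at most $\Lambda\|\mu_J\|_1$ between any two indices of
$W$. Since $\ones^T\mu_J=1$, we have $V=\mu_J^TU+\mu_J^TD$ at every index. The
deficits in $J$ lie in $[0,5\ell]$ at both $j$ and $k$. Hence
\[
E_k-E_j\le B+V_k-V_j\le B+\|\mu_J\|_1(\Lambda+5\ell)=O(\ell).
\]
Because the energy never decreases, this bounds the total gain of all sub-blocks
labeled $J$. There are at most $2^{|I|}$ labels, so $W$ has gain $O(\ell)$.

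\emph{Case (b).} Put $\kappa=\|\nu\|_1$, and note that $\kappa\ge1$. We have
$|\nu^TKw^k-1|\le(1+\kappa)\lambda_k$ and $\nu^TU^k=-\nu^TD^k$. With
$t_\star=t_a-\nu^TU^a$, it follows that for all $k\in W$
\[
\kappa\max_{i\in I}D_i^k\ge|\nu^TU^k|\ge|t_k-t_\star|-(1+\kappa)\Lambda.
\]
Let $s_0=\max\{8\kappa,\,2(1+\kappa)\Lambda\}$. The indices with
$|t_k-t_\star|<s_0$ contribute $O(1)$ to the gain, by (\ref{e-step}).

For $s\in\{s_0,2s_0,4s_0,\dots\}$, consider the indices of $W$ with
$s\le|t_k-t_\star|<2s$. At each of them some action in $I$ has deficit at least
$s/(2\kappa)$. Cut these indices into $O(1)$ blocks of duration at most
$\ell=s/(8\kappa)\ge1$. As $3\ell<s/(2\kappa)$, every label is a proper subset of
$I$, and it has at most $r$ degrees of freedom. By induction these blocks,
together with the steps that follow them, contribute $O(\min(s,T)^{r/(r+1)})$.

The contributions with $s\le T$ form a geometric series. At most two values $s>T$
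occur, because $|t_k-t_\star|$ varies by at most $T$ on $W$. The total is
$O(T^{r/(r+1)})$.
\end{proof}

\section{Composite optimization}
Consider the primal and dual problems
\[
\text{minimize }\ f(y)=h(Ay)+g(y),\qquad
\text{maximize }\ d(p)=-h^*(-p)-g^*(A^Tp).
\]
The explicit discretization of Hamiltonian descent \cite{om19}, written with
subgradients, is
\begin{equation}\label{e-hd}
\begin{aligned}
y^{k+1}&=(1-\epsilon_k)y^k+\epsilon_ku^k, & u^k&\in\partial g^*(A^Tp^k),\\
p^{k+1}&=(1-\epsilon_k)p^k-\epsilon_kv^k, & v^k&\in\partial h(Ay^k),
\end{aligned}
\end{equation}
with $\epsilon_0\in(0,1]$ and $\epsilon_k\in(0,1)$ for $k\ge1$. We write
$\gap_k=f(y^k)-d(p^k)$.

\begin{assumption}\label{a-poly}
The functions $h$ and $g$ are closed and convex, with
\[
h(x)=\max_{i\le m}(b_i^Tx-\beta_i),\qquad g^*(q)=\max_{j\le n}(a_j^Tq-\gamma_j),
\]
and $\gap_0$ is finite.
\end{assumption}

This covers, for example, minimizing an $\ell_1$, $\ell_\infty$ or hinge loss
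over a polytope. Define $M_{ij}=b_i^TAa_j-\beta_i+\gamma_j$ and $r=r(M)$. Then
$r$ is the rank of the pairing $b^TAa$ between the span of the differences
$b_i-b_{i'}$ and the span of the differences $a_j-a_{j'}$. It is at most
$\operatorname{rank}A$, and invertible affine changes of the variables $x$ and
$y$ leave it unchanged.

\subsection{Duality gap as energy}\label{s-sym}
For probability vectors $\xi$ and $\zeta$ let
$\Gap(\xi,\zeta)=\max_i(M\zeta)_i-\min_j(M^T\xi)_j$. We use von Neumann's
symmetrization \cite{bvn50}, whose actions are the pairs $(i,j)$:
\[
K_{(i,j),(i',j')}=M_{ij'}-M_{i'j}.
\]
If $z\in\reals^{mn}$ has marginals $\xi$ and $\zeta$, then
$(Kz)_{(i,j)}=(M\zeta)_i-(M^T\xi)_j$. So for $z\in\Delta$ the largest entry of
$Kz$ is $\Gap(\xi,\zeta)$, and it is attained exactly at the pairs of best
responses. Also $z^TKz'=\xi^TM\zeta'-\xi'^TM\zeta$, and the marginals of vectors
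with $\ones^Tz=0$ range over all pairs with $\ones^T\xi=\ones^T\zeta=0$. Hence
$K$ has exactly $r(M)$ degrees of freedom.

\subsection{Convergence}
Unrolling (\ref{e-hd}) writes the $k$th iterate as an average. The initial point
has weight $\pi_k$ and step $j$ has weight $\theta_{jk}$, where
\[
\pi_k=\prod_{l<k}(1-\epsilon_l),\qquad
\theta_{jk}=\epsilon_j\prod_{j<l<k}(1-\epsilon_l).
\]
Let $\eta_k=\max_{j<k}\theta_{jk}$.

\begin{theorem}\label{t-hd}
Under Assumption~\ref{a-poly} there is a constant $C$, depending only on $M$,
such that for all step sizes, all choices of subgradients and all $k\ge1$,
\[
\gap_k\le\pi_k\gap_0+C\eta_k^{1/(r+1)}.
\]
In particular, $\gap_k\le(1-\epsilon)^k\gap_0+C\epsilon^{1/(r+1)}$ for a constant
step size $\epsilon$, and $\gap_k\le Ck^{-1/(r+1)}$ for $\epsilon_j=1/(j+1)$.
\end{theorem}
\begin{proof}
The value $g(y)$ is the minimum of $\gamma^T\zeta$ over probability vectors with
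$y=\sum_j\zeta_ja_j$. Likewise $h^*(-p)$ is the minimum of $\beta^T\xi$ over
those with $-p=\sum_i\xi_ib_i$. For any such representations,
\[
\Gap(\xi,\zeta)=h(Ay)+\gamma^T\zeta+g^*(A^Tp)+\beta^T\xi\ge f(y)-d(p).
\]
Choose representations $\xi^0,\zeta^0$ of the initial point that give equality,
and let $z^0=\xi^0\otimes\zeta^0$.

The subgradients in (\ref{e-hd}) are mixtures of the slopes of active pieces, and
the active pieces are the best responses in $M$. Let $w^j$ be the product of the
two mixtures at step $j$, and set $z^{j+1}=(1-\epsilon_j)z^j+\epsilon_jw^j$. The
marginals of $z^j$ represent $(p^j,y^j)$, and $w^j$ maximizes $w^TKz^j$ over
$\Delta$.

Fix $k$. The vectors $U^j=\eta_k^{-1}\prod_{j\le l<k}(1-\epsilon_l)\,Kz^j$,
$j\le k$, satisfy Assumption~\ref{a-rec} with $B=0$,
$\alpha_j=\theta_{jk}/\eta_k$ and $t_k\le1/\eta_k$. Moreover
$\eta_kE_0=\pi_k\gap_0$ and $\eta_kE_k\ge\gap_k$. Now apply
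Theorem~\ref{t-energy}.
\end{proof}

\section{Connection to other methods}
\subsection{Fictitious play}
In simultaneous fictitious play on $M\in\reals^{m\times n}$, the first actions
are arbitrary. After $k\ge1$ rounds, with empirical distributions $\xi^k$ and
$\zeta^k$, the players choose any $i\in\argmax_i(M\zeta^k)_i$ and any
$j\in\argmin_j(M^T\xi^k)_j$.

Let $M_\star$ be the submatrix formed by the rows that are best responses to some
optimal column strategy, and the columns that are best responses to some optimal
row strategy.

\begin{corollary}\label{c-fp}
For every $M$ there is a constant $C_M$ such that every run of fictitious play
satisfies
\[
\Gap(\xi^k,\zeta^k)\le C_M\,k^{-1/(r(M_\star)+1)}\le C_M\,k^{-1/\min(m,n)}.
\]
For all $m,n\ge2$, no exponent larger than $1/\min(m,n)$ is valid for all
$m\times n$ games and all tie-breaking.
\end{corollary}
\begin{proof}
By Section~\ref{s-sym}, fictitious play satisfies Assumption~\ref{a-rec} with
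$U^0=0$, $B=0$, $\alpha_k=1$ and $E_k=k\,\Gap(\xi^k,\zeta^k)$. So
Theorem~\ref{t-energy} gives the bound with $r(M)$ in place of $r(M_\star)$.

By compactness, all best responses to a pair of strategies with small enough gap
lie in $M_\star$. Hence there is $k_0$, depending only on $M$, after which only
actions of $M_\star$ are played. Apply Lemma~\ref{l-main} to these actions and
the block $\{k_0,\dots,k\}$, with $\Lambda=0$.

For the last claim, Daskalakis and Pan \cite[Theorems 1 and 2]{dp14} prove that
for every $s\ge2$ the $s\times s$ identity game has a run whose gap is
$\Theta(k^{-1/s})$ for infinitely many $k$. Take $s=\min(m,n)$ and duplicate rows
or columns.
\end{proof}

In particular, Karlin's rate $O(k^{-1/2})$ holds whenever one player has two
actions, with no nondegeneracy assumption. If the equilibrium is unique, strict
complementarity \cite{gt56} shows that the rows and columns of $M_\star$ are its
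supports. The rate is then $O(k^{-1/s})$, where $s$ is the smaller support size,
however large the game is.

\subsection{Follow-the-regularized-leader}\label{s-ftrl}
Suppose instead that the players choose mixed strategies
\[
\hat\xi^k\in\argmax_\xi\Big(\xi^TM\sum_{j<k}\hat\zeta^j-R_1(\xi)\Big),\qquad
\hat\zeta^k\in\argmin_\zeta\Big(\sum_{j<k}(\hat\xi^j)^TM\zeta+R_2(\zeta)\Big).
\]
Fixed step sizes are absorbed into the regularizers. This includes multiplicative
weights and lazy projected gradient descent. For the latter, regret $O(\sqrt k)$
with fixed step size was shown for $2\times2$ games with a unique interior
equilibrium in \cite{bp19}, and for symmetric play in generalized
rock-paper-scissors with large step sizes in \cite{lpsw25}.

\begin{corollary}
If $R_1$ and $R_2$ are bounded on the simplices, then each player has regret
$O(k^{r/(r+1)})$ after $k$ rounds, where $r=r(M)$. The constant depends only on
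$M$ and the ranges of the regularizers.
\end{corollary}
\begin{proof}
Shift the regularizers to take values in $[0,B/2]$, and let $R(w)$ be their sum
evaluated at the marginals of $w$. Then $w^k=\hat\xi^k\otimes\hat\zeta^k$
satisfies Assumption~\ref{a-rec} with $U^0=0$ and $\alpha_k=1$. The two regrets
add up to $V_k\le E_k+B=O(k^{r/(r+1)})$.

It remains to see that neither regret is below $-B$. The row player's regularized
maximum starts at a value of at least $-B$. Testing it with $\hat\xi^k$ shows
that in round $k$ it increases by at least the payoff
$(\hat\xi^k)^TM\hat\zeta^k$. It never exceeds the cumulative payoff of the best
row. The same argument applies to the column player.
\end{proof}

\section{A worst-case example}
We now show that both rates in Theorem~\ref{t-hd} are attained. Define
$\sigma_0=0$ and, on $\reals^r$,
\[
\sigma_r(p)=\max\big\{p_r+\tfrac12\sigma_{r-1}(p_1,\dots,p_{r-1}),\ -p_r\big\}.
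\]
This is a maximum of $r+1$ linear functions and is positive away from the origin.
It is therefore the support function of a simplex $S_r$ with $0$ in its interior.
Consider
\begin{equation}\label{e-ex}
\text{minimize }\|y\|_1\quad\text{subject to }y\in S_r.
\end{equation}
Here $A$ is the identity, $h=\|\cdot\|_1$ and $g^*=\sigma_r$. The problem has $r$
degrees of freedom, and the gap of a feasible pair is $\|y\|_1+\sigma_r(p)$.

A \emph{grid} is a two-sided increasing sequence of times whose consecutive
differences lie in $[1,3/2]$. A \emph{trajectory} assigns a point $(y,p)$ to each
grid time, and over a step of length $\alpha$ it moves by
\[
\alpha\,(u,-v),\qquad u\in\partial\sigma_r(p),\quad v\in\partial\|y\|_1 .
\]

\begin{lemma}\label{l-reach}
For each $r\ge1$ there is $C_r$ with the following property. On any grid, let
$t-\ell$ and $t$ be grid times with $\ell\ge2$, and let $\rho\in[0,1]$. Then some
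trajectory equals $(-\rho e_r,\ell e_r)$ at time $t$ and is at the origin at all
grid times up to $t-C_r\ell^{1+1/r}$.
\end{lemma}

The proof is in the appendix. The last pair of coordinates travels around a
diamond. Along one side, the other pairs leave the origin and gain energy. Along
the next side they return to the origin, and the diamond keeps what they gained.

\begin{theorem}\label{t-lower}
For each $r\ge1$ there is $c_r>0$ such that the following hold for iteration
(\ref{e-hd}) on problem (\ref{e-ex}), started from $y^0=p^0=0$.
\begin{itemize}
\item[(i)] With $\epsilon_j=1/(j+1)$, for every large enough $k$, some choice of
subgradients gives $\gap_k\ge c_rk^{-1/(r+1)}$.
\item[(ii)] With any small enough constant step size $\epsilon$, for every
$k\ge1/\epsilon$, some choice of subgradients gives
$\gap_k\ge c_r\epsilon^{1/(r+1)}$.
\end{itemize}
\end{theorem}
\begin{proof}
Both subdifferentials are invariant under positive scaling. For (i), the points
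$j(y^j,p^j)$ follow the rule for a trajectory on the integer grid. By
Lemma~\ref{l-reach} they can reach $(0,\ell e_r)$ at time $k$ with
$\ell=\Omega(k^{r/(r+1)})$, and then $\gap_k=\ell/k$.

For (ii), the points $\frac{3}{2\epsilon}(1-\epsilon)^{k-j}(y^j,p^j)$ follow the
same rule with step lengths $\frac32(1-\epsilon)^{k-1-j}$. The last
$\lfloor1/(3\epsilon)\rfloor$ of these lie in $[1,3/2]$. Stay at the origin until
those steps begin, extend them to a grid, and apply Lemma~\ref{l-reach} with
$\ell=\Omega(\epsilon^{-r/(r+1)})$. Then $\gap_k=2\epsilon\ell/3$.
\end{proof}

\section{Conclusion}
Explicit steps on a polyhedral Hamiltonian with $r$ degrees of freedom inject
energy $O(t^{r/(r+1)})$ by time $t$, and this exponent is attained. This gives
the worst-case exponents of Hamiltonian descent on polyhedral problems for
constant and for $1/(k+1)$ step sizes, and the exponent $1/\min(m,n)$ for
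fictitious play. Two restrictions remain. First, our constants involve the norms
of the vectors in Lemma~\ref{l-alt}, whereas Shapiro's depend only on the size of
the game and a bound on its entries. We have not shown that the optimal exponent
holds with constants of that kind. Second, the lower bounds use adversarial
choices at ties, so a particular tie-breaking rule could have a better exponent.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{l-reach}}
By induction, $\sigma_r$ is $2$-Lipschitz for the $\ell_\infty$ norm, and for
$\delta\ge0$ we have $\sigma_r(\delta e_r)=\delta$ and
$e_r\in\partial\sigma_r(\delta e_r)$. Write $(Y,P)$ for the last coordinates of
$(y,p)$, and $(\hat y,\hat p)$ for the others. If $(\hat y,\hat p)=0$, these
coordinates can be held at zero while $(Y,P)$ moves with any velocity in
$\sign(P)\times(-\sign(Y))$, where $\sign(0)=[-1,1]$.

We plan the trajectory backward from its endpoint, using the fact that every
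closed interval of length $3/2$ contains a grid time. Implied constants depend
only on $r$.

\paragraph{Plain sides.}
Let $t'<t$ be grid times and $\ell=t-t'$. Let $\rho\ge0$ and $\ell'>0$ satisfy
$\theta:=\ell+\rho-\ell'\in[0,2]$. Start at time $t'$ from $(Y,P)=(-\ell',0)$ and
$(\hat y,\hat p)=0$. Take the first step, of length $\alpha$, with velocity
$(1-\theta/\alpha,1)$, and the later steps with velocity $(1,1)$. At each grid
time $s\in(t',t]$ the position is $(s-t-\rho,\,s-t')$. So these velocities are
allowed, and the endpoint is $(-\rho,\ell)$. The planar dynamics commute with
quarter turns, so this \emph{plain side} can start from any half-axis.

A \emph{corner of size $\ell>0$} is a state at a grid time $t$ such that
$t-\ell$ is a grid time, $(\hat y,\hat p)=0$, and $(Y,P)$ lies on an axis at
distance $\ell$ from the origin. It is a \emph{top corner} if $(Y,P)=(0,\ell)$.

If $\ell$ is a single step, the corner is reached from the origin in that step.
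Otherwise $\ell\ge2$, and a plain side with $\rho=0$ reaches it from a corner of
size $\ell'$. For $\ell\le3$ let $\ell'$ be a single step, and for $\ell>3$ take
$\ell'\in[\ell-2,\ell-1/2]$. Thus every corner of size $\ell$ can be reached from
the origin in time $O(\ell^2)$.

The endpoint in the lemma is reached by one plain side from a corner of size
$\ell'\in[\ell+\rho-3/2,\ \ell+\rho]$. This proves the lemma for $r=1$. For
$r\ge2$, at most three more plain sides lead back to a top corner of size at most
$\ell+1$, or to a corner reached in one step. It therefore suffices to reach a
top corner of large size $\ell$ in time $O(\ell^{1+1/r})$, assuming the lemma for
$r-1$.

\paragraph{One loop.}
Let the top corner be at time $t_4$. Put $t_3=t_4-\ell$ and
$\gamma=c\,\ell^{(r-1)/r}$, for a small constant $c>0$. We choose grid times
$t_2>t_1>t_0>t_{-1}$, with $\ell_j=t_j-t_{j-1}$, and a number $\delta$ for which
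$t_1-\delta$ is a grid time. The choices are made in the following order:
\begin{gather*}
\ell_3\in[\ell-2,\ \ell],\qquad
\ell_2\in[\ell_3-\gamma-2,\ \ell_3-\gamma],\qquad
\ell_1\in[\ell_2-2,\ \ell_2],\\
\delta/4\in[\ell_3-\ell_2-2,\ \ell_3-\ell_2],\qquad
\ell_0\in[\ell_1-\delta/4-2,\ \ell_1-\delta/4].
\end{gather*}
Then $|\delta-4\gamma|\le8$. For $c$ small and $\ell$ large, in terms of $r$
only,
\[
\delta\ge2,\qquad C_{r-1}\delta^{r/(r-1)}\le\ell_1,\qquad\delta+3\le\ell_2,
\qquad\ell/2\le\ell_0\le\ell-\gamma.
\]
Set $\theta_1=\ell_1-\ell_0-\delta/4$ and $\theta_2=\ell_2-\ell_1$. Both lie in
$[0,2]$. We now travel from the top corner of size $\ell_0$ at time $t_0$ to the
given one.

\emph{From $t_0$ to $t_1$.} Use the first branch of the maximum defining
$\sigma_r$. Then $Y$ has velocity $1$, and $(2\hat y,\hat p)$ can follow any
trajectory in dimension $r-1$. By induction, choose one that is at the origin at
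$t_0$ and equals $(-\frac{\theta_2}{2}e_{r-1},\,\delta e_{r-1})$ at $t_1$. In the
first step, of length $\alpha$, we have $Y=0$ and give $P$ the velocity
$-1+\theta_1/\alpha$. Afterwards its velocity is $-1$. At grid times
$s\in(t_0,t_1]$ this gives
\[
Y=s-t_0>0,\qquad P=(t_1-s)-\delta/4,\qquad
\sigma_{r-1}(\hat p)\ge\delta-2(t_1-s).
\]
The last bound holds because $\hat p$ has speed at most $1$ in $\ell_\infty$.
Hence $2P+\frac12\sigma_{r-1}(\hat p)\ge0$, so the first branch is indeed active.
At $t_1$ the two branches are tied.

\emph{From $t_1$ to $t_2$.} In the first step, of length $\alpha$, use
\[
u=\lambda\big(e_r+\tfrac12e_{r-1}\big)-(1-\lambda)e_r,\qquad
\lambda=\theta_2/(2\alpha)\in[0,1].
\]
This is a subgradient because of the tie. It brings $\hat y$ exactly to $0$ and
changes $Y$ by $\theta_2-\alpha$. In the later steps use $u=-e_r$. At grid times
$s\in(t_1,t_2]$ we get
\[
Y=t_2-s,\qquad P=-\delta/4-(s-t_1),\qquad
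\sigma_{r-1}(\hat p)\le\delta+2(s-t_1).
\]
Hence $2P+\frac12\sigma_{r-1}(\hat p)\le0$, so the second branch is indeed
active. After the first step $\|\hat p\|_\infty\le\delta+3/2$, and $\hat y$ stays
at $0$, which allows $\hat p$ any velocity in $[-1,1]^{r-1}$. Since
$\ell_2\ge\delta+3$, we can bring $\hat p$ to $0$ by time $t_2$.

\emph{From $t_2$ to $t_4$.} Now $(\hat y,\hat p)=0$ and
$(Y,P)=(0,-\ell_2-\delta/4)$. Both $\ell_3-\ell_2-\delta/4$ and $\ell-\ell_3$ lie
in $[0,2]$. So two plain sides lead to $(-\ell_3,0)$ at $t_3$ and to $(0,\ell)$
at $t_4$.

\paragraph{Total time.}
Read backward, one loop takes time at most $4\ell$ and reduces the size of the
top corner by at least $c\,\ell^{(r-1)/r}$. Halving the size therefore takes
$O(\ell^{1/r})$ loops and time $O(\ell^{1+1/r})$. Continue until the size is
bounded in terms of $r$, and finish with plain sides. The times form a geometric
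series with sum $O(\ell^{1+1/r})$. \qed

\end{document}
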